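# ON THE BIAS-SQUARING EFFECT OF AGGREGATE DIMENSION REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aggregate dimension reduction performs sliced inverse regression in many small balls and pools the results. Its bias has been studied one ball at a time. We ask what the pooling does to it. Suppose the predictor density has three suitably decaying derivatives, the balls are sized and weighted by functions of this density, and the retained balls see every direction of the central subspace. Let $\epsilon_r$ measure the roughness of the conditional distribution at the scale $r$ of the balls. At the population level, the local directions have root mean square bias $O(\epsilon_r)$, but the pooled subspace has bias $O(\epsilon_r^2)$. Both orders are attained, and the link need not be continuous. For a smooth link, $r^2$ becomes $r^4$. With a constant radius, a smooth weight has this property for all responses if and only if its gradient is parallel to that of the density. We also give a noniterative, cross-fitted estimator. It is root-$n$ consistent for twice differentiable links and at most four predictors. With five or more predictors, it is consistent even when the balls have bounded expected counts.

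**Key words and phrases:** Bias cancellation, central subspace, nonsmooth link, outer product of gradients, sliced inverse regression.

## 1. Introduction

Consider the regression of a scalar $Y$ on a continuous predictor $X\in\mathbb R^p$. Sufficient dimension reduction (Li (1991); Cook (1998)) looks for the smallest subspace $\mathcal S$ such that $Y$ depends on $X$ only through the projection $PX$ onto $\mathcal S$. We assume that this *central subspace* exists and has known dimension $d$, with $1\le d<p$. We write $Q=I-P$.

Sliced inverse regression (SIR) estimates $\mathcal S$ under a linearity condition on $X$. To avoid this condition, Wang, Yin, Li and Tang (2020) introduced aggregate dimension reduction (ADR), which computes a SIR vector in each of many neighborhoods and sums the outer products. They bound the bias of a single local vector. In their theory, the role of aggregation is to collect all the directions.

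Several other methods also pool local fits. Xia et al. (2002) proposed the outer product of gradients (OPG) and minimum average variance estimation (MAVE). They showed that an index space can be estimated with less bias than the link, obtaining a third-order bias for MAVE with a full-dimensional kernel. Hristache et al. (2001) and Dalalyan, Juditsky and Spokoiny (2008) adapted the neighborhoods iteratively to the estimated subspace. With such iteration and four derivatives of the conditional density, Xia (2007) obtained a fourth-order bias. Kong and Xia (2014) reached the root-$n$ rate in one pass, using local polynomials and smoothness of order above $3p/2+3$. For twice differentiable links and general designs, Pautrel and Portier (2026) bounded the population error of MAVE on balls by the first power of the radius.

A second approach reweights the observations by a known or estimated density (Cook and Nachtsheim (1994); Newey and Ruud (2005); Yuan et al. (2023)). Saidi and Kuchibhotla (2026) localized this idea. They obtained a second-order bias for a single, possibly nonlinear, index with a link of bounded variation.

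In this paper we ask whether the local biases in ADR accumulate or cancel. For a smooth predictor density and weights determined by that density, they cancel, and the order of the bias is squared. The observations are not reweighted, the balls are not adapted to $\mathcal S$, and the fits are linear. A fourth-order bias then needs only two weak derivatives of the link, and the squaring persists for links that are merely measurable. To our knowledge, neither this effect nor the characterization of the weights that produce it has been reported.

Section 2 explains the cancellation, and Section 3 gives the population results. Section 4 treats estimation, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Principle of Cancellation

Let $\rho$ be the density of $X$. Fix a version of $F(y|x)=\Pr(Y\le y\mid X=x)$ with $F(y|x)=F(y|Px)$ on all of $\mathbb R^p$. We write $f(x)=F(y|x)$, suppressing $y$. The symbol $|\cdot|$ denotes the Euclidean norm, the operator norm, or volume.

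**(C1)** The density $\rho$ is in $C^3(\mathbb R^p)$. It and its derivatives up to order three are bounded in absolute value by a positive integrable function $w$, which satisfies $w(x)\le Cw(x')$ whenever $|x-x'|\le1$.

Such a $w$ is bounded and vanishes at infinity. The condition covers finite normal mixtures, multivariate $t$ densities, and compactly supported $C^3$ densities.

Let $B$ be the centered ball of radius $\sqrt{p+2}$. Let $U$ be uniform on $B$, so that $E(UU^T)=I$. The neighborhood of a center $a$ is $G_a=a+R(a)B$, and its average density is $q(a)=\Pr(X\in G_a)/|G_a|$.

**(C2)** $R(a)=r\Lambda\{q(a)\}$, where $\Lambda$ is a $C^1$ function bounded away from zero and infinity.

For small $r$, this equation determines $R(a)$ uniquely. The choice $\Lambda\equiv1$ gives a constant radius. If $\Lambda(t)=t^{-1/p}$ except near zero, then all balls outside the low-density region have equal probability. This is the population form of the $k$-nearest neighbor rule.

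Let $(X_G,Y_G)$ denote $(X,Y)$ conditioned on $X\in G$, and let $\Sigma_G=\mathrm{Var}(X_G)$. The two-slice local SIR vector on $G=G_a$ is

$$b(a,y)=\Pr(Y_G\le y)\,\Sigma_G^{-1}\{E(X_G\mid Y_G\le y)-E(X_G)\}.$$

It equals the least squares slope of $f(X_G)$ on $X_G$. Its bias is the component $Qb$.

**Proposition 1.** *Suppose (C1) and (C2) hold, $\rho(a)>0$, and $f$ is twice continuously differentiable near $a$. Then*

$$Qb(a,y)=-\frac{R(a)^2}{p+4}\,\Delta f(a)\,Q\nabla\log\rho(a)+o(r^2). \tag{2.1}$$

Expansions of this type are familiar for local linear slopes (Lu (1996)). The same calculation applies with the conditional density in place of $f$. It shows that the third-order bound in Theorem 3 of Wang et al. (2020) cannot hold as stated. For $X\sim N(0,I)$ and $Y=X_1+\varepsilon$ with independent normal error, the second-order term is nonzero at almost every $(a,y)$.

Aggregation, however, removes this term. Take a constant radius, and give the center $a$ the weight $\chi\{\rho(a)\}$. The leading contribution to the bias of the pooled matrix is proportional to

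$$r^2\int \chi(\rho)\,(Q\nabla\log\rho)\,\Delta f\,\nabla f^T\,da .$$

Along any line orthogonal to $\mathcal S$, the factor $\Delta f\,\nabla f^T$ is constant. The component of $\chi(\rho)\nabla\log\rho$ along that line is a derivative, and it integrates to zero. Thus the bias acquired where the density rises is returned where it falls.

## 3. Bias-reducing Effect of Aggregation

Let $\nu$ be a probability measure for the slice boundary $y$, as in cumulative slicing (Zhu, Zhu and Feng (2010)). The symbol $\iint$ denotes integration with respect to $da\,\nu(dy)$. The aggregate matrix is

$$V_r=\iint \pi_r(a)\,b(a,y)\,b(a,y)^T,$$

and $P_r$ is the projection onto its $d$ leading eigenvectors.

**(C3)** For some $t_0>0$, the weight $\pi_r\ge0$ vanishes where $\rho<t_0$. Moreover, $\sup|\pi_r-\chi(\rho)|=O(r^2)$ for a nonnegative $C^1$ function $\chi$ that vanishes on $[0,t_0]$.

Drawing the centers from the distribution of $X$, and smoothly trimming the balls with small $q(a)$, gives such a weight. Put $\mathcal D=\{a:\chi(\rho(a))>0\}$.

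**(C4)** No nonzero $u\in\mathcal S$ has the property that, for $\nu$-almost every $y$, the distributional derivative $u^T\nabla f$ vanishes on $\mathcal D$.

Suppose $\nu$ has full support and $\{\rho>0\}$ is convex. Then (C4) holds for $\mathcal D=\{\rho>0\}$, because $\mathcal S$ is minimal. It also holds for $\mathcal D=\{\rho>t\}$ with $t$ small, because a decreasing family of subspaces stabilizes.

To measure roughness, put $\|h\|^2=\iint|h|^2w$ and $\|\phi\|_k=\sum_{j\le k}\|\nabla^j\phi\|$, with derivatives taken in $x$. We use the $K$-functional of approximation theory (DeVore and Lorentz (1993)):

$$\epsilon_r=\inf\{\|f-\phi\|+r^2\|\phi\|_2:\ \phi(x,y)\text{ smooth in }x\}.$$

Mollifying $f$ shows that $\epsilon_r\to0$ for every response. It also shows that $\epsilon_r=O(r^s)$ whenever

$$\|f(\cdot+z)+f(\cdot-z)-2f\|=O(|z|^s),\qquad 0<s\le2.$$

Thus $s=2$ for a link with two square integrable weak derivatives, $s=1$ for a Lipschitz link, and $s=1/2$ if a jump across a hyperplane is added.

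**Theorem 1.** *Suppose (C1)–(C4) hold, and let $\lambda_r=\min\{u^TV_ru:u\in\mathcal S,\ |u|=1\}$. Then $\liminf_{r\to0}\lambda_r>0$. For all small $r$,*

$$\Big(\iint\pi_r|Qb|^2\Big)^{1/2}\le C\epsilon_r,\qquad |P_r-P|\le C\epsilon_r^2/\lambda_r, \tag{3.1}$$

*where $C$ does not depend on the conditional distribution of $Y$.*

In particular, $P_r\to P$ for every response satisfying (C4), however irregular its link. The next result shows that neither order in (3.1) can be improved in general.

**Theorem 2.** *Let $p\ge3$ and $0<s\le2$. There are a normal predictor, a response with $d=2$, and a constant-radius scheme that satisfy (C1)–(C4), for which $\epsilon_r=O(r^s)$ and*

$$\Big(\iint\pi_r|Qb|^2\Big)^{1/2}\asymp r^s,\qquad |P_r-P|\asymp r^{2s}.$$

We now determine which weights produce the cancellation.

**Theorem 3.** *Suppose (C1) holds and the radius is constant. Let $\pi_r=\pi$ be a nonzero, nonnegative $C^1$ function with compact support in $\{\rho>0\}$.*

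1. *If $\nabla\pi$ and $\nabla\rho$ are linearly dependent at every point, the conclusions of Theorem 1 hold for every response that satisfies (C4) with $\mathcal D=\{\pi>0\}$.*
2. *Otherwise, there is a response $Y\in\{0,1\}$ with $F(0|x)=\frac12+\frac14\sin(\xi^Tx+\vartheta)$ for which, with $\nu$ the point mass at zero, $|P_r-P|\asymp r^2$ although $\epsilon_r^2=O(r^4)$.*

The method of trimming therefore matters. Discarding centers of low density keeps the fourth order. A smooth cutoff that does not follow the level sets of $\rho$ loses it.

The algorithm of Wang et al. (2020) splits each neighborhood at its own median $y_a$. With the full inverse of $\Sigma_G$, its local vector is $2b(a,y_a)$. For smooth links, the cancellation survives this choice.

**Proposition 2.** *Suppose (C1)–(C3) hold and $F$ is $C^3$ in $(x,y)$. Suppose the conditional median $\mu(x)$ is continuous, $\partial_yF\{\mu(x)|x\}>0$, and the matrix $\int\chi(\rho)\,(\nabla f\nabla f^T)|_{y=\mu(a)}\,da$ has rank $d$. Then the projection onto the $d$ leading eigenvectors of $\int\pi_r\,b(a,y_a)b(a,y_a)^Tda$ differs from $P$ by $O(r^4)$.*

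## 4. Estimation

Small neighborhoods make $\hat\Sigma_G$ unstable or singular. Theorem 1 suggests multiplying each local vector by the determinant of the local design matrix. This removes the inverse. Up to a relative error of order $r^2$, the determinant is a power of $\rho$, so the cancellation is retained.

Take two independent samples of size $n$ and a constant scale $R=r$. For $u\in\mathbb R^p$, write $\tilde u=(1,u^T)^T$. Let $J$ be the matrix that deletes the first coordinate, and let adj denote the adjugate.

1. For each sample $l=1,2$ and each center $a$, put $U_i=(X_i-a)/r$ and compute
$$\hat M_l=\frac1{n|G_a|}\sum_{X_i\in G_a}\tilde U_i\tilde U_i^T,\qquad \hat m_l=\frac1{n|G_a|}\sum_{X_i\in G_a}\tilde U_i\,I(Y_i\le y).$$

2. Put $\hat c_l=r^{-1}J\,\mathrm{adj}(\hat M_l)\,\hat m_l$. This is $\det(\hat M_l)$ times the sample version of $b$, and it is zero when $\hat M_l$ is singular.

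3. Let $\hat P$ be the projection onto the eigenvectors for the $d$ largest eigenvalues of
$$\hat V=\frac12\iint(\hat c_1\hat c_2^T+\hat c_2\hat c_1^T).$$

Clearing a random denominator by a density weight goes back to Powell, Stock and Stoker (1989). The unbiasedness of determinant-weighted least squares is the basis of volume sampling (Dereziński, Warmuth and Hsu (2022)). Products of independent gradient estimates were used by Yuan et al. (2023).

**Theorem 4.** *Suppose (C1) holds, and (C4) holds with $\mathcal D=\{\rho>0\}$. Let $r\to0$, with $nr^p\ge1$ and $nr^{2+p/2}\to\infty$. Then $\hat P\to P$ in probability. If also $\epsilon_r=O(r^s)$ for some $0<s\le2$, then*

$$|\hat P-P|=O_P\big(r^{2s}+n^{-1/2}+n^{-1}r^{-2-p/2}\big).$$

The choice $r=\max\{n^{-2/(4s+p+4)},n^{-1/p}\}$ gives the rate $n^{-\beta}$, where

$$\beta=\min\Big\{\frac12,\ \frac{4s}{4s+p+4},\ \frac{2s}{p}\Big\}.$$

For $s=2$, the estimator is root-$n$ consistent when $p\le4$. The exponent is $8/(p+12)$ for $4\le p\le12$, and $4/p$ beyond that.

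When $p\ge5$, the choice $r=n^{-1/p}$ is allowed for every link. Each ball then holds a bounded expected number of observations, and yet the aggregate is consistent.

## 5. Discussion

Under the conditions above, localization reduces the bias to order $\epsilon_r$, and aggregation reduces it further to $\epsilon_r^2$. The smoothness we require is that of the predictor density. It must hold on all of $\mathbb R^p$, which excludes densities that jump at the edge of their support.

Our population results use the full local inverse and Euclidean balls. They do not cover the partial inverse, the threshold weights, or the adaptive metric of Wang et al. (2020). Theorem 4 concerns the modified estimator of Section 4, with the integral over centers computed exactly. Its rate depends on $p$, and we do not claim that it is minimax. For smooth links with $d$ much smaller than $p$, the iterative methods cited in Section 1 converge faster.

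## Appendix

Throughout, $r$ is small. In Sections A.1–A.3, the constants in $C$ and $O(\cdot)$ do not depend on the response unless the argument concerns a particular link.

### A.1. Preliminary lemmas

By (C1) and the symmetry of $U$, the derivative of $E\rho(a+RU)$ in $R$ is $O(Rw)$. Hence $R\mapsto r\Lambda\{E\rho(a+RU)\}$ is a contraction. Its fixed point is $C^1$ in $a$, and implicit differentiation gives

$$|\nabla R|\le Cr,\qquad |q-\rho|+|\nabla q-\nabla\rho|\le Cr^2w. \tag{A.1}$$

For a function $h$, define $g[h](a)=R^{-1}E\{Uh(a+RU)\}$.

**Lemma 1.** *The following hold uniformly in $z\in B$.*

1. $\|h(\cdot+Rz)\|\le C\|h\|$.
2. *If $|W|+|\nabla W|\le Cw$, then* $\big|\iint W\psi\,\{h(a+Rz)-h(a)\}\big|\le Cr\|\psi\|_1\|h\|$.
3. $\|g[h]\|\le C\|h\|/r$ *and* $\|g[\phi]-\nabla\phi\|\le Cr\|\nabla^2\phi\|$.

*Proof.* The map $\Theta(a)=a+R(a)z$ is a diffeomorphism of $\mathbb R^p$. Its Jacobian is $1+z^T\nabla R=1+O(r)$, and it moves points by $O(r)$. This proves part 1.

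For part 2, put $\Psi=W\psi$. A change of variables turns the integral into

$$\iint\{\Psi(a)-\Psi(\Theta a)(1+z^T\nabla R)\}\,h(\Theta a).$$

The expression in braces is bounded by

$$Crw(a)\Big\{|\psi(\Theta a)|+\int_0^1(|\psi|+|\nabla\psi|)(a+tRz)\,dt\Big\}.$$

Now apply the Cauchy–Schwarz inequality and part 1.

Part 3 follows from part 1 and Taylor's formula with integral remainder. ∎

Write the least squares fit of $f$ under the *uniform* distribution on $G_a$ as

$$f(a+RU)=\bar f+Rg^TU+\eta(U),\qquad g=g[f],\quad E\eta=0,\quad E(U\eta)=0.$$

Put $\sigma^2=E\eta^2$, $A=E(UU^T\eta)$ and $T_{ijk}=E(U_iU_jU_k\eta)$. The entries of $A$ and $T$ are $O(\sigma)$.

The value $f(a+RU)$ depends on $U$ only through $PU$. As in Li and Duan (1989), spherical symmetry therefore gives $Qg=0$. It also gives

$$QA=\alpha Q,\qquad \alpha=E[\{(v^TU)^2-1\}f(a+RU)], \tag{A.2}$$

for any unit vector $v\perp\mathcal S$. For each $y$, both $g$ and $\alpha$ are continuous functions of $(Pa,R)$ alone.

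Choose $\phi$ with $\|f-\phi\|+r^2\|\phi\|_2\le2\epsilon_r$. The residual $\sigma$ is at most the root mean square error of the linear Taylor polynomial of $\phi$ at $a$. Lemma 1 then yields

$$\|\sigma\|\le C\epsilon_r,\qquad \|g-\nabla\phi\|\le C\epsilon_r/r,\qquad \|g\|\le C\epsilon_r/r^2. \tag{A.3}$$

Next define

$$M=E\{\rho(a+RU)\tilde U\tilde U^T\},\qquad m=E\{\rho(a+RU)\tilde Uf(a+RU)\}.$$

Let $D=\det M$ and $c=R^{-1}J\,\mathrm{adj}(M)\,m$. Then $c=Db$ whenever $D\ne0$.

**Lemma 2.** *Let $T[\nabla^2\rho]$ be the vector with entries $\sum_{jk}T_{ijk}\partial_j\partial_k\rho$. Then $D=\rho^{p+1}+O(r^2w)$, and*

$$c=Dg+\rho^pA\nabla\rho+\tfrac12R\rho^pT[\nabla^2\rho]+O(r^2w\sigma).$$

*Proof.* We have $c=Dg+R^{-1}J\,\mathrm{adj}(M)\,m_\eta$, where $m_\eta=E\{\rho(a+RU)\tilde U\eta\}$.

Expand $\rho$ about $a$. This gives $M=\rho I+RN+O(r^2w)$, where $N$ has off-diagonal blocks $\nabla\rho^T$ and $\nabla\rho$ and is otherwise zero. Since $\mathrm{tr}\,N=0$, the formula for $D$ follows, and

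$$\mathrm{adj}(M)=\rho^pI-R\rho^{p-1}N+O(r^2).$$

Because $\eta$ is orthogonal to $1$ and $U$, the first coordinate of $m_\eta$ is $O(r^2w\sigma)$. The remaining coordinates are

$$Jm_\eta=RA\nabla\rho+\tfrac12R^2T[\nabla^2\rho]+O(r^3w\sigma).$$

The matrix $JN$ acts only on the first coordinate. Multiplying the expansions completes the proof. ∎

On any compact subset of $\{\rho>0\}$, it follows that

$$b=g+O(\sigma),\qquad Qb=\alpha\,Q\nabla\log\rho+O(r|T|+r^2\sigma). \tag{A.4}$$

The next lemma is the main step.

**Lemma 3.** *Let $\tau$ be a bounded $C^1$ function with bounded gradient, and suppose $\sup|\tau_r-\tau|\le Cr^2$. Then*

$$Q\iint\tau_r\,cc^T=\iint\tau\rho^{2p+1}\alpha\,(Q\nabla\rho)\,g^T+O(\epsilon_r^2). \tag{A.5}$$

*If $\tau=\theta(\rho)$ with $\theta\in C^1$, the whole right side is $O(\epsilon_r^2)$.*

*Proof.* Put $\delta=c-Dg$. Then $Qc=Q\delta$ and $|\delta|\le Cw\sigma$. By (A.3), $\iint\tau_rQ\delta\,\delta^T=O(\epsilon_r^2)$.

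It remains to treat $\iint\tau_rD\,Q\delta\,g^T$. An error of size $r^2w\sigma|g|$ in the integrand contributes at most $Cr^2\|\sigma\|\|g\|=O(\epsilon_r^2)$. By Lemma 2 and (A.2), we are left with the integral in (A.5) and with

$$\tfrac12\iint\tau\rho^{2p+1}R\;QT[\nabla^2\rho]\,g^T. \tag{A.6}$$

*The term (A.6).* Each entry is a finite linear combination of terms $r\iint WT_{ijk}g_l$, with $|W|+|\nabla W|\le Cw$. By (A.3), replacing $g_l$ by $\partial_l\phi$ costs at most $Cr\|\sigma\|\epsilon_r/r=O(\epsilon_r^2)$.

Let $H(U)$ be the residual of $U_iU_jU_k$ after projection onto affine functions. Then $T_{ijk}=E\{H(U)f(a+RU)\}$. Because $H$ is odd, it is orthogonal to all polynomials of degree at most two. With $h=f-\phi$, Taylor's formula gives

$$T_{ijk}=E[H(U)\{h(a+RU)-h(a)\}]+R^2\int_0^1(1-t)\,E[H(U)\,U^T\{\nabla^2\phi(a+tRU)-\nabla^2\phi(a)\}U]\,dt.$$

Apply part 2 of Lemma 1 to both terms, with $\psi=\partial_l\phi$. In the second term, absorb $(R/r)^2$ into $W$. We obtain

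$$r\Big|\iint WT_{ijk}\,\partial_l\phi\Big|\le Cr^2\|\phi\|_2\,(\|h\|+r^2\|\nabla^2\phi\|)\le C\epsilon_r^2 .$$

This proves (A.5).

*The cancellation.* Let $\tau=\theta(\rho)$. By (A.1), replacing $\rho$ by $q$ in the integral in (A.5) costs $O(\epsilon_r^2)$.

Fix $y$ and a line with unit direction $v\perp\mathcal S$. On this line, $Pa$ is constant and $R=r\Lambda(q)$. Hence $\theta(q)q^{2p+1}\alpha g$ is a continuous function $K(q)$ of $q$ alone. Therefore $K(q)\,v^T\nabla q$ is the derivative along the line of $\int_0^qK$. Since $q\to0$ at both ends, it integrates to zero. By Fubini's theorem, the whole integral vanishes. ∎

**Lemma 4.** *Suppose (C4) holds for an open set $\mathcal D\subseteq\{\rho>0\}$. Suppose the nonnegative weights $\pi_r$ are bounded away from zero, for small $r$, on each compact subset of $\mathcal D$. Then $\liminf\lambda_r>0$.*

*Proof.* Otherwise, along a sequence $r\to0$, there are unit vectors $u_r\to u\in\mathcal S$ with $u_r^TV_ru_r\to0$. Let $\Psi(a,y)=\psi(a)\zeta(y)$, where $\psi\in C_c^\infty(\mathcal D)$ and $\zeta$ is bounded. Then $\iint\Psi\,u_r^Tb\to0$. Since $\|\sigma\|\to0$, (A.4) gives $\iint\Psi\,u_r^Tg\to0$.

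Because $EU=0$, part 2 of Lemma 1 gives $|\iint\Psi g[h]|\le C_\Psi\|h\|$, uniformly in $r$. If $\|h\|_2<\infty$, part 3 gives $\iint\Psi g[h]\to-\iint h\nabla\Psi$. By approximation, the same limit holds for $h=f$.

Thus $\iint f\,u^T\nabla\Psi=0$ for all such $\Psi$, which contradicts (C4). ∎

We also need two facts about matrices. Let $V$ be symmetric, and let $P_V$ be the projection onto its $d$ leading eigenvectors. If $u^TVu\ge\lambda>0$ for all unit $u\in\mathcal S$, then the $d$ leading eigenvalues are at least $\lambda$, and the others are at most $|QV|$. Consequently,

$$|P_V-P|=|QP_V|\le|QV|/\lambda. \tag{A.7}$$

For unit vectors $u\in\mathcal S$ and $v\perp\mathcal S$, the identity $V=VP_V+(I-P_V)V$ gives

$$|u^TVv|\le|P_V-P|\,(|Vu|+|Vv|). \tag{A.8}$$

### A.2. Proofs of Theorem 1 and Propositions 1 and 2

*Proof of Theorem 1.* Apply Lemma 3 with $\tau_r=\pi_r/D^2$ and $\theta(t)=\chi(t)/t^{2p+2}$, both taken as zero where the numerator vanishes. This gives $|QV_r|\le C\epsilon_r^2$. The first bound in (3.1) follows because $\iint\pi_r|Qb|^2=\mathrm{tr}(QV_r)$. The remaining assertions follow from Lemma 4 and (A.7). ∎

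*Proof of Proposition 1.* Here $\sigma=O(r^2)$. Expand $f$ in (A.2), using $(\nabla^2f)v=0$ and $E(U_1^2U_2^2)=(p+2)/(p+4)$. This gives

$$\alpha=-\frac{R^2\Delta f(a)}{p+4}+o(r^2). \tag{A.9}$$

Now apply (A.4). ∎

*Proof of Proposition 2.* All estimates are uniform on the compact set $\{\rho\ge t_0\}$ and for bounded $y$. We have $\Pr(Y_{G_a}\le y)=F(y|a)+O(r^2)$, and hence $y_a=\mu(a)+O(r^2)$.

Taylor's formula gives $\sigma=O(r^2)$, $T=O(r^3)$, $\partial_y\alpha=O(r^2)$ and $\partial_yg=O(1)$. Evaluating $\alpha$ and $g$ at $y=\mu(a)$, we obtain from (A.4)

$$Qb(a,y_a)=\alpha\,Q\nabla\log\rho+O(r^4),\qquad b(a,y_a)=g+O(r^2).$$

So $Q$ times the aggregate matrix equals $\int\chi(q)\,\alpha\,(Q\nabla\log q)\,g^Tda+O(r^4)$. Since $\mu(a)=\mu(Pa)$, this integral vanishes by the line argument of Lemma 3.

The aggregate matrix converges to the stated matrix of rank $d$, whose range is $\mathcal S$. Now apply (A.7). ∎

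### A.3. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $e_1,\dots,e_p$ be the standard basis. Take $X\sim N(0,\Gamma^{-1})$, where $\Gamma=I+(e_2e_3^T+e_3e_2^T)/2$. Take $R=r$ and any nonzero weight $\pi=\chi(\rho)$ allowed by (C3). By elliptical symmetry, for $j,k\ge2$,

$$\int\pi\,(\partial_j\log\rho)(\partial_k\log\rho)\,da_2\cdots da_p=\Gamma_{jk}\,k_0(a_1).$$

The function $k_0$ is continuous, nonnegative, and positive on some open interval $\mathcal I$.

Let $Y\in\{0,1,2\}$ have $F(0|x)=f_1(x_1)$ and $F(1|x)=f_2(x_2)$, and let $\nu$ be uniform on $\{0,1\}$. Choose $f_2$ smooth, with bounded derivatives and values in $[1/2,1]$. Require it to be linear and nonconstant near the support of $\pi$. For a nonzero $\zeta\in C_c^\infty(\mathcal I)$, small enough that $0\le f_1\le1/2$, put

$$f_1(t)=\tfrac14+\zeta(t)\sum_{j\ge1}2^{-js}\cos(2^jt)\quad(s<2),\qquad f_1=\tfrac14+\zeta\quad(s=2).$$

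Then $\mathcal S=\mathrm{span}(e_1,e_2)$, and (C4) holds. Truncating the series at $2^j\le1/r$ shows that $\epsilon_r=O(r^s)$.

The slice $y=1$ contributes a fixed multiple of $e_2e_2^T$ to $V_r$. For the slice $y=0$, Lemmas 2 and 3 apply with $\mathrm{span}(e_1)$ in place of $\mathcal S$. Hence $V_re_2$ and $V_re_3$ are bounded. With $\alpha$ computed from $f_1$, (A.4) gives

$$e_j^TV_re_3=\tfrac12\Gamma_{j3}\int\alpha(t)^2k_0(t)\,dt+O(r^{2s+1}),\qquad j=2,3. \tag{A.10}$$

We claim that $\int\alpha^2k_0\ge c_0r^{2s}$ for some $c_0>0$. For small $r$, the support of $\alpha$ lies in a fixed compact subset of $\mathcal I$, so it suffices to bound $\int\alpha^2$ from below. For $s=2$, this follows from (A.9).

For $s<2$, note that $E(U_2^2-1\mid U_1)=(1-U_1^2)/(p+1)$. The Fourier transform of $\alpha$ is therefore that of $f_1-1/4$ multiplied by $\gamma(r\xi)$, where

$$\gamma(\xi)=\frac{E\{(1-U_1^2)\cos(\xi U_1)\}}{p+1}=\frac{\xi^2}{p+4}+O(\xi^4).$$

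Fix $c_1>0$ with $\gamma>0$ on $[c_1,4c_1]$. Choose $j$ so that $[2^j-1,2^j+1]\subset[c_1/r,4c_1/r]$. Since $\hat\zeta$ decays rapidly, the transform of $f_1-1/4$ on the smaller interval is

$$2^{-js-1}\hat\zeta(\xi-2^j)+O(2^{-3j}).$$

The entire function $\hat\zeta$ does not vanish identically on $[-1,1]$. Plancherel's theorem now proves the claim.

The lower bound for the local bias follows from (A.10) with $j=3$. The lower bound for $|P_r-P|$ follows from (A.10) with $j=2$ and from (A.8). Theorem 1 supplies both upper bounds. ∎

*Proof of Theorem 3.* Let $Z=\pi\nabla\log\rho$, a compactly supported $C^1$ vector field. Equation (A.5), with $\tau=\pi/\rho^{2p+2}$, gives

$$QV_r=\iint\alpha\,(QZ)\,g^T+O(\epsilon_r^2). \tag{A.11}$$

Moreover,

$$\partial_iZ_j-\partial_jZ_i=(\partial_i\pi\,\partial_j\rho-\partial_j\pi\,\partial_i\rho)/\rho .$$

So $Z$ is curl-free exactly when the two gradients are everywhere linearly dependent. What follows is the classical fact that only gradient fields integrate to zero along all lines (Sharafutdinov (1994)).

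If $Z$ is curl-free, then $Z=\nabla\Phi$. Since $p\ge2$, the function $\Phi$ is constant outside a ball. Thus $v^TZ$ integrates to zero along every line with direction $v$. For $v\perp\mathcal S$, the factor $\alpha g$ is constant on such lines. The integral in (A.11) vanishes, and Lemma 4 and (A.7) complete part 1.

If $Z$ is not curl-free, there is a $\xi\ne0$ such that its Fourier transform at $2\xi$ is not a complex multiple of $\xi$. Hence there are a unit vector $v\perp\xi$ and a phase $\vartheta$ with

$$\int v^TZ(a)\sin(2\xi^Ta+2\vartheta)\,da\ne0 .$$

For the stated response, $\mathcal S=\mathrm{span}(\xi)$, (C4) holds, and $\epsilon_r=O(r^2)$. By (A.9), uniformly in $a$,

$$\alpha g=\frac{r^2|\xi|^2}{32(p+4)}\,\sin(2\xi^Ta+2\vartheta)\,\xi+o(r^2).$$

So (A.11) gives $|v^TV_r\xi|\asymp r^2$ and $|QV_r|=O(r^2)$. Since $V_r$ is bounded, part 2 follows from (A.7), (A.8) and Lemma 4. ∎

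### A.4. Proof of Theorem 4

Put $V^*=\iint cc^T$. Lemma 3 with $\tau_r=1$ gives $|QV^*|\le C\epsilon_r^2$. Lemma 4 with $\pi_r=D^2$ shows that $u^TV^*u\ge\lambda>0$ for all unit $u\in\mathcal S$ and all small $r$.

*Step 1: unbiasedness.* Let $\kappa_a(x)=I(x\in G_a)/|G_a|$. By Cramer's rule, each entry of $r\hat c_l$ is the determinant of a matrix $n^{-1}\sum_i\kappa_a(X_i)\tilde U_iW_i^T$. Here $W_i$ is $\tilde U_i$ with one coordinate replaced by $I(Y_i\le y)$.

By the Cauchy–Binet formula, $\hat c_l$ is $n(n-1)\cdots(n-p)/n^{p+1}$ times a U-statistic of order $p+1$. The integral form of the same formula shows that this U-statistic has mean $c$. Its kernel is bounded by $Cr^{-1}\prod_i\kappa_a(X_i)$. The scalar factor does not affect $\hat P$, so we divide it out and put $N_l=\hat c_l-c$.

*Step 2: variance bounds.* We use the facts

$$\int\kappa_a(x)\,da=1,\qquad E\kappa_a(X)\le Cw(a),\qquad E\kappa_a(X)^2\le Cr^{-p}.$$

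For a fixed function $\psi(a,y)$, the integral $\iint\psi\hat c_l$ is a U-statistic. Given $j$ of its arguments, the conditional mean of its kernel is bounded by $Cr^{-1}\iint|\psi|\prod_{i\le j}\kappa_a(X_i)$. By the Cauchy–Schwarz inequality, the square of this bound is at most

$$Cr^{-2}\iint\psi^2\kappa_a(X_1)\ \cdot\ \int\kappa_a(X_1)\prod_{i=2}^j\kappa_a(X_i)^2\,da .$$

Take expectations over $X_2,\dots,X_j$, and then over $X_1$. The $j$th Hoeffding component therefore has variance at most

$$\frac{C\|\psi\|^2}{nr^2\,(nr^p)^{j-1}}. \tag{A.12}$$

At a fixed $(a,y)$, the Hoeffding decomposition similarly gives $E|N_l|^2\le C/(nr^{p+2})$. Conditioning on the second sample and using (A.12), we find

$$\iint N_1N_2^T=O_P(\omega_n),\qquad \omega_n=n^{-1}r^{-2-p/2}\to0.$$

Hence, for nonrandom unit vectors $u$ and $u'$,

$$u^T(\hat V-V^*)u'=O_P\Big(\frac{\|u^Tc\|+\|u'^Tc\|}{r\sqrt n}+\omega_n\Big). \tag{A.13}$$

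*Step 3: the signal.* Take an orthonormal basis $u_1,\dots,u_d$ of $\mathcal S$ that diagonalizes $PV^*P$, with diagonal entries $\ell_i\ge\lambda$. Then $\|u_i^Tc\|^2\le C\ell_i$. Since $nr^2\to\infty$, (A.13) gives

$$u_i^T(\hat V-V^*)u_j=o_P(\sqrt{\ell_i\ell_j}).$$

So, with probability tending to one, $u^T\hat Vu\ge\lambda/2$ for all unit $u\in\mathcal S$. By (A.7), it remains to bound $|Q\hat V|$.

*Step 4: the error.* Fix unit vectors $v\perp\mathcal S$ and $u\in\mathbb R^p$. Since $\|v^Tc\|\le C\epsilon_r$, (A.12) gives

$$\iint(v^Tc)(u^TN_l)=O_P\{\epsilon_r/(r\sqrt n)\}.$$

Now consider $\iint(v^TN_l)(u^Tc)$. Because $\|c\|\le C/r$, its Hoeffding components of order at least two are $O_P(\omega_n)$.

Its linear component is the centered sample mean of a function $L(X,Y)$. We obtain $L$ by differentiating $r^{-1}J\,\mathrm{adj}(M)\,m$ in the direction of a point mass at $(X,Y)$. We have $M=\rho I+O(r)$ and $m=\rho\,(\bar f,rg^T)^T+O(r)$. The derivative of the adjugate at $\rho I$, in a direction $E_0$, is $\rho^{p-1}\{(\mathrm{tr}E_0)I-E_0\}$. Using $v^Tg=0$ and writing $U=(X-a)/r$, we get

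$$L(X,Y)=\frac1r\iint\kappa_a(X)\Big[\rho(X)^p\,v^TU\,\{I(Y\le y)-\bar f-rg^TU\}+O(r)\Big]\,u^Tc .$$

By Lemma 2, $c=\rho(X)^{p+1}g+O(r|g|+\sigma)$ whenever $X\in G_a$.

Reflect $a$ in the hyperplane through $X$ orthogonal to $v$. This preserves $\kappa_a(X)$, $\bar f$, $g$ and $g^TU$, and it reverses the sign of $v^TU$. The leading term therefore integrates to zero, and

$$|L|\le C\iint\kappa_a(X)(|g|+\sigma/r),\qquad EL^2\le C(\|g\|+\epsilon_r/r)^2 .$$

Collecting these bounds gives

$$|Q\hat V|=O_P\big\{\epsilon_r^2+(\|g\|+\epsilon_r/r)\,n^{-1/2}+\omega_n\big\}. \tag{A.14}$$

Since $\|g\|\le C/r$ and $\epsilon_r\to0$, this proves consistency.

Finally, suppose $\epsilon_t=O(t^s)$, and let $g_t$ denote $g$ at scale $t$. Comparing $g_t$ and $g_{2t}$ with the same $\nabla\phi$, as in (A.3), gives $\|g_t-g_{2t}\|\le Ct^{s-1}$. Summing over dyadic scales yields

$$\|g\|+\epsilon_r/r\le C\{1+r^{s-1}\log(1/r)\}.$$

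Moreover,

$$r^{s-1}\log(1/r)\,n^{-1/2}\le r^{2s}+\frac{\log^2(1/r)}{nr^2}\le r^{2s}+C\omega_n .$$

Substituting into (A.14) completes the proof. ∎

## References

Cook, R. D. (1998). *Regression Graphics*. Wiley, New York.

Cook, R. D. and Nachtsheim, C. J. (1994). Reweighting to achieve elliptically contoured covariates in regression. *J. Amer. Statist. Assoc.* **89**, 592–599.

Dalalyan, A. S., Juditsky, A. and Spokoiny, V. (2008). A new algorithm for estimating the effective dimension-reduction subspace. *J. Mach. Learn. Res.* **9**, 1647–1678.

Dereziński, M., Warmuth, M. K. and Hsu, D. (2022). Unbiased estimators for random design regression. *J. Mach. Learn. Res.* **23**.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. *Ann. Statist.* **29**, 1537–1566.

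Kong, E. and Xia, Y. (2014). An adaptive composite quantile approach to dimension reduction. *Ann. Statist.* **42**, 1657–1688.

Li, K. C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316–327.

Li, K. C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17**, 1009–1052.

Lu, Z. Q. (1996). Multivariate locally weighted polynomial fitting and partial derivative estimation. *J. Multivariate Anal.* **59**, 187–205.

Newey, W. K. and Ruud, P. A. (2005). Density weighted linear least squares. In *Identification and Inference for Econometric Models*. Cambridge University Press.

Pautrel, T. and Portier, F. (2026). Riemannian stochastic optimization for sufficient dimension reduction. arXiv:2606.00413.

Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* **57**, 1403–1430.

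Saidi, T. L. and Kuchibhotla, A. (2026). Locally linear generalized single index regression. arXiv:2611.22011.

Sharafutdinov, V. A. (1994). *Integral Geometry of Tensor Fields*. VSP, Utrecht.

Wang, Q., Yin, X., Li, B. and Tang, Z. (2020). On aggregate dimension reduction. *Statist. Sinica* **30**, 1027–1048.

Xia, Y. (2007). A constructive approach to the estimation of dimension reduction directions. *Ann. Statist.* **35**, 2654–2690.

Xia, Y., Tong, H., Li, W. K. and Zhu, L. X. (2002). An adaptive estimation of dimension reduction space. *J. Roy. Statist. Soc. Ser. B* **64**, 363–410.

Yuan, G., Xu, M., Kpotufe, S. and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.

Zhu, L. P., Zhu, L. X. and Feng, Z. H. (2010). Dimension reduction in regressions through cumulative slicing estimation. *J. Amer. Statist. Assoc.* **105**, 1455–1466.
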